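\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\R}{\mathbb{R}}
\newtheorem{mechanism}{Mechanism}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Facility Location with Equal Capacities and no Spare Capacity:\\
A Short Proof of the Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic truthful mechanisms that place $m\ge2$ facilities of
capacity $k\ge2$ on a line to serve exactly $n=mk$ agents. Auricchio, Wang and
Zhang showed that the best approximation ratio in this setting is $2$ for the
Maximum Cost and, among anonymous mechanisms,
$\min\{k\floor{m/2}+1,\,k\ceil{m/2}-1\}$ for the Social Cost. We give a short,
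self-contained proof of this result that treats their two mechanisms together.
Truthfulness reduces to two properties: an agent's cost is $1$-Lipschitz in her
position, and it drops to zero when she moves to her facility. The same two
properties give the lower bounds, and all the upper bounds follow from a single
estimate on individual costs.
\end{abstract}

\section{Introduction}

A mechanism for facility location asks agents where they are and uses the
answers to position some facilities. It is \emph{truthful} if no agent gains by
lying, and its \emph{approximation ratio} measures how far its output can be from
the optimum. The usual objectives are the Social Cost (SC), which is the total
distance travelled, and the Maximum Cost (MC), which is the longest one. For three
or more uncapacitated facilities on a line, a deterministic, anonymous and
truthful mechanism cannot have a bounded ratio \cite{FT}.

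In the $m$-Capacitated Facility Location Problem ($m$-CFLP), each facility serves
a limited number of agents and the mechanism also chooses who goes where.
Auricchio, Wang and Zhang \cite{AWZ} discovered that the impossibility disappears
when all facilities have capacity $k$ and there are $n=mk$ agents. They introduced
the Propagating Median Mechanism (PMM) and the Propagating InnerPoint Mechanism
(PIPM), and proved matching lower bounds.

\paragraph{Our Contribution.}
We give a simpler proof of their result, which is summarized in
Table~\ref{tab:bounds}. Let $m,k\ge2$ and $n=mk$, and set
\[
\alpha=k\floor{m/2}+1,\qquad\text{so that}\qquad n-\alpha=k\ceil{m/2}-1 .
\]
We prove the following statements about deterministic mechanisms on the line.
(i)~The PMM and the PIPM are anonymous and truthful (Theorem~\ref{thm:truthful}).
(ii)~Their SC ratios are exactly $\alpha$ and $n-\alpha$, respectively, and both
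have MC ratio exactly $2$ (Theorem~\ref{thm:ratios}).
(iii)~Every truthful mechanism has MC ratio at least $2$ and, if $k>3$, SC ratio
at least $3$ (Theorems~\ref{thm:lbmc} and~\ref{thm:lbsc}).
(iv)~Every anonymous truthful mechanism has SC ratio at least
$\min\{\alpha,n-\alpha\}$ (Theorem~\ref{thm:lbanon}), which the PMM attains for
odd $m$ and the PIPM for even $m$.
These are Theorems 1--7 of \cite{AWZ}. The second part of that paper concerns a
different model, with two facilities of possibly unequal capacities, and we do
not treat it.

The simplification has two sources. First, the original proof of truthfulness
splits into cases according to the group an agent belongs to, the rule that
placed her facility, and the group she joins by lying. We only examine small
moves, which leave her rank unchanged, and one large move, to her own facility.
Second, the original bounds on the SC trace each displaced facility back to the
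group that displaced it and count these charges group by group. We bound all
costs on the left by one number and all costs on the right by another. Each
argument is given once and covers both mechanisms, and the second also covers
both objectives.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{\textbf{Lower Bounds}} & \multicolumn{2}{c}{\textbf{Exact Ratios}}\\
& truthful & truthful and anonymous & PMM & PIPM\\
\midrule
Social Cost & $3$ (if $k>3$) & $\min\{\alpha,n-\alpha\}$ & $\alpha$ & $n-\alpha$\\
Maximum Cost & $2$ & $2$ & $2$ & $2$\\
\bottomrule
\end{tabular}
\caption{The bounds of \cite{AWZ} for deterministic mechanisms on the line, with
$m,k\ge2$, $n=mk$ and $\alpha=k\floor{m/2}+1$.}
\label{tab:bounds}
\end{table}

\paragraph{Related works.}
Approximate mechanism design for facility location goes back to Procaccia and
Tennenholtz \cite{PT}, whose single-facility argument we adapt in
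Theorem~\ref{thm:lbmc}. The capacitated model is due to Aziz et al.\ \cite{Aziz}.
They analyzed the InnerPoint Mechanism, which is the PIPM for $m=2$, and their
Extended Endpoint Mechanism already places a facility by reflection. Walsh
\cite{Walsh} showed that Pareto optimality is incompatible with anonymity and
truthfulness for three or more capacitated facilities.

The closest work is \cite{AWZ}, which contains the only earlier proof that we
have seen. The mechanisms, the bounds and the two-point instances used below come
from there, and Lemma~\ref{lem:nearest} is observed there without proof.
Lemma~\ref{lem:criterion} restates the standard fact that a truthful mechanism
gives each agent the best point of her option set, or image set \cite{BP,Lu,FT}.
The Lipschitz property appears as a necessary condition in, for example,
\cite{TYZ}, and the passage from local to global incentive constraints is studied
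in general by Carroll \cite{Carroll}. Our contribution is the use of this
criterion for the propagating mechanisms, together with the estimate in
Theorem~\ref{thm:ratios}. None of the proofs relies on a cited result.

\section{Preliminaries}

\paragraph{The $m$-CFLP with equi-capacitated facilities and no spare capacity.}
Throughout, $m,k\ge2$ and $n=mk$. (For $k=1$, every agent can have her own
facility.) An instance is a vector $\vec x\in\R^n$ of positions. A solution
places $m$ facilities $y_1,\dots,y_m\in\R$ and assigns exactly $k$ agents to each.
An agent pays the distance to her facility. The SC is the sum of these costs and
the MC is their maximum.

Rank the agents from left to right, breaking ties by index, and let
$x_{(1)}\le\dots\le x_{(n)}$ be their positions. The \emph{block} $I_j$ consists
of the agents of ranks $(j-1)k+1,\dots,jk$. Its extreme positions are
$a_j=x_{((j-1)k+1)}$ and $b_j=x_{(jk)}$. If $x\le x'$ and $y\le y'$, then sending
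$x$ to $y$ and $x'$ to $y'$ costs no more than the opposite assignment, both in
sum and in maximum. Hence, for either objective, some optimal solution serves each
block with one facility, at a median of the block for the SC and at
$(a_j+b_j)/2$ for the MC. In particular,
\begin{equation}\label{eq:opt}
SC_{opt}\ge\sum_{j}(b_j-a_j),\qquad 2\,MC_{opt}=\max_j\,(b_j-a_j).
\end{equation}

\paragraph{Mechanism Design Framework.}
A mechanism $f$ maps reported positions to a solution. All our mechanisms are
deterministic. The ratio $ar_{SC}(f)$ is the least $\rho\in[1,\infty]$ such that
$SC_f\le\rho\,SC_{opt}$ on every instance, and $ar_{MC}(f)$ is defined likewise.

A mechanism is \emph{anonymous} if, whenever two agents at different positions
exchange them, their costs are exchanged. We measure an agent's outcome by her
cost because the PMM and the PIPM may split agents at the same position between
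two equidistant facilities. A mechanism that exchanges the facilities of the two
agents also exchanges their costs, so our lower bound covers that notion too.

Fix an agent $i$ and the reports $\vec x_{-i}$ of the others. Let $g(t)$ be the
position of her facility when she reports $t$, and let $\varphi(t)=|t-g(t)|$. The
mechanism is \emph{truthful} if, for every $i$ and $\vec x_{-i}$,
\begin{equation}\label{eq:truthful}
\varphi(t)\le|t-g(s)|\qquad\text{for all }s,t\in\R .
\end{equation}

\begin{lemma}\label{lem:criterion}
A mechanism is truthful if and only if, for every $i$ and $\vec x_{-i}$,
\[
\textup{(A)}\ \ \varphi(g(s))=0\ \text{ for all }s,\qquad\qquad
\textup{(B)}\ \ \varphi\ \text{ is $1$-Lipschitz}.
\]
\end{lemma}

\begin{proof}
Taking $t=g(s)$ in \eqref{eq:truthful} gives (A). The triangle inequality turns
\eqref{eq:truthful} into $\varphi(t)\le|t-s|+\varphi(s)$, which is (B).
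Conversely, (B) and (A) give
$\varphi(t)\le\varphi(g(s))+|t-g(s)|=|t-g(s)|$.
\end{proof}

\section{The \texorpdfstring{$m$}{m}-CFLP with Equi-capacitated Facilities and no Spare Capacity}

\subsection{The Propagating Mechanisms}

The two mechanisms of \cite{AWZ} differ only in the choice of two ranks
$p\le q$, whose holders we call the \emph{pivots}:
\[
\text{PMM:}\quad p=q=k(\ceil{m/2}-1)+\ceil{k/2},\qquad\qquad
\text{PIPM:}\quad p=k\floor{m/2},\quad q=p+1 .
\]
Thus the PMM has one pivot, a median of $I_{\ceil{m/2}}$, and the PIPM has two, on
either side of a boundary between blocks. A block is \emph{central} if it
contains a pivot. The other blocks are \emph{left} or \emph{right} blocks,
according to their side.

\begin{mechanism}[PMM and PIPM \cite{AWZ}]
Assign $I_j$ to $y_j$. If $I_j$ is central, place $y_j$ at its pivot. Then,
working outwards, set
\begin{align*}
y_j&=\max\{a_j,\ b_{j-1}+|b_{j-1}-y_{j-1}|\} &&\text{if $I_j$ is a right block,}\\
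y_j&=\min\{b_j,\ a_{j+1}-|a_{j+1}-y_{j+1}|\} &&\text{if $I_j$ is a left block.}
\end{align*}
\end{mechanism}

In all three cases, $y_j$ is the point of a closed set $H_j$ nearest to one member
of $I_j$, its \emph{leader}. In a central block, the leader is the pivot and
$H_j=\R$. In a right block, the leader is the first agent and
$H_j=[\,b_{j-1}+|b_{j-1}-y_{j-1}|,\infty)$, which depends only on
$x_{(1)},\dots,x_{((j-1)k)}$. Left blocks are mirror images of right blocks, so we
omit them from the arguments below.

\begin{lemma}\label{lem:nearest}
The PMM and the PIPM assign every agent to a facility nearest to her report.
\end{lemma}

\begin{proof}
We claim that either $y_j=y_{j+1}$, or $y_j<y_{j+1}$ and the midpoint $z$ of these
two facilities lies in $[b_j,a_{j+1}]$. This is clear if both blocks are central.
Otherwise we may assume that $I_{j+1}$ is a right block, so that
\[
y_{j+1}=\max\{y_j,\ 2b_j-y_j,\ a_{j+1}\}.
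\]
Hence $y_{j+1}\ge y_j$ and $z\ge b_j$. If $y_{j+1}>y_j$, the maximum is attained
by the second or the third term, so $z=b_j$ or $z<a_{j+1}$. This proves the claim.
For an agent of $I_\ell$ at $t$, it follows that $|t-y_j|$ is non-increasing in
$j$ up to $j=\ell$ and non-decreasing afterwards.
\end{proof}

\begin{theorem}\label{thm:truthful}
The PMM and the PIPM are anonymous and truthful.
\end{theorem}

\begin{proof}
The positions $y_j$ are continuous functions of the sorted reports. By
Lemma~\ref{lem:nearest}, an agent at $t$ pays $\min_j|t-y_j|$. Hence the
mechanisms are anonymous and $\varphi$ is continuous. We check the two conditions
of Lemma~\ref{lem:criterion}.

(A) Let an agent of $I_j$ change her report to $y_j$. It suffices to show that the
$j$-th facility stays in place, since by Lemma~\ref{lem:nearest} she then pays
$0$, whichever block she joins. If $I_j$ is central, $y_j$ is an order statistic,
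which does not change when a report is replaced by its value. If $I_j$ is a right
block, her old and new reports are both at least $a_j$. So the $(j-1)k$ smallest
reports are unchanged, and so is $H_j$. The smallest remaining report lies in
$[a_j,y_j]$, and its nearest point in $H_j$ is therefore still $y_j$.

(B) The other reports cut the line into finitely many open intervals. While $t$
varies in one of them, the agent keeps her rank and the reports at all other ranks
are fixed. So her block $I_j$ and the set $H_j$ are fixed. On this interval,
$\varphi(t)$ is the distance from $t$ to $H_j$ if she is the leader, and to the
fixed point $y_j$ if she is not. Thus $\varphi$ is $1$-Lipschitz on each interval
and, being continuous, on $\R$.
\end{proof}

We turn to the approximation ratios. The point is that costs do not accumulate as
the facilities propagate.

\begin{theorem}\label{thm:ratios}
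We have $ar_{SC}(\mathrm{PMM})=\alpha$, $ar_{SC}(\mathrm{PIPM})=n-\alpha$, and
$ar_{MC}(\mathrm{PMM})=ar_{MC}(\mathrm{PIPM})=2$.
\end{theorem}

\begin{proof}
Let $R$ be the largest distance between agents of rank at least $q$ that share a
block, and define $L$ likewise for ranks at most $p$. These are the lengths of two
segments with disjoint interiors, each contained in some $[a_j,b_j]$. By
\eqref{eq:opt},
\[
L+R\le SC_{opt},\qquad \max\{L,R\}\le 2\,MC_{opt}.
\]

\emph{Every agent of rank at least $q$ pays at most $R$.} This is clear in the
block of the pivot $q$. If $I_j$ is a right block and the last agent of $I_{j-1}$
pays at most $R$, then $a_j\le y_j\le a_j+R$. So $I_j$ and its facility both lie
in $[a_j,a_j+R]$, and the claim follows by induction. Symmetrically, every agent
of rank at most $p$ pays at most $L$.

Both mechanisms therefore have $MC\le2\,MC_{opt}$. In the PMM, the central block
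is served at its median and pays at most $SC_{opt}$, and each side of it has at
most $k\floor{m/2}=\alpha-1$ agents. In the PIPM, the pivots pay nothing, and each
side of them has at most $k\ceil{m/2}-1=n-\alpha$ agents. Hence
\begin{align*}
SC_{\mathrm{PMM}}&\le SC_{opt}+(\alpha-1)(L+R)\le\alpha\,SC_{opt},\\
SC_{\mathrm{PIPM}}&\le(n-\alpha)(L+R)\le(n-\alpha)\,SC_{opt}.
\end{align*}

For tightness, put $\alpha$ agents at $1$ for the PMM, or $n-\alpha$ agents at $1$
for the PIPM, and all the others at $0$. Then $SC_{opt}=1$ and $MC_{opt}=1/2$. As
$k\ge2$, the pivot $q$ is at $0$ and the last agent of her block is at $1$. So the
facility of this block is at $0$, all later facilities are at $2$, and every agent
at $1$ pays $1$.
\end{proof}

\subsection{Lower Bounds for the Approximation Ratio}

We now use Lemma~\ref{lem:criterion} in the other direction: every truthful
mechanism satisfies (A) and (B).

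\begin{theorem}\label{thm:lbmc}
Every deterministic truthful mechanism $f$ has $ar_{MC}(f)\ge2$.
\end{theorem}

\begin{proof}
Put one agent at $0$ and the others at $1$, and let $y$ be the position of her
facility. If $y=1$, she pays $1=2\,MC_{opt}$. Otherwise, move her to $y$. By (A)
she is still served at $y$. She shares this facility with an agent at $1$, who
pays $|1-y|=2\,MC_{opt}>0$.
\end{proof}

The next bound is not needed for the tight results. We include it to complete
Table~\ref{tab:bounds}.

\begin{theorem}\label{thm:lbsc}
If $k>3$, every deterministic truthful mechanism $f$ has $ar_{SC}(f)\ge3$.
\end{theorem}

\begin{proof}
Suppose that $ar_{SC}(f)<3$. Put $k+1$ agents at $1$ and the rest at $0$, so that
$SC_{opt}=1$. Some agent at $1$ pays less than $1$. Fix the others and move her to
$t\in(0,1]$, so that $SC_{opt}=t$. Let $y=g(t)$. If all her companions at this
facility are at $0$, they pay $(k-1)|y|$. If one of them is at $1$, then between
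$1$ and $k-1$ agents at $1$ are left, so another facility serves both $0$ and $1$.
In either case,
\begin{equation}\label{eq:others}
SC_f\ \ge\ \varphi(t)+\min\{3|y|,\ |1-y|+1\}\ \ge\ \varphi(t)+|y| .
\end{equation}
The function $\varphi$ has no zero $t\in(0,\frac12]$, as \eqref{eq:others} would
give $SC_f\ge3t$. By (A), it vanishes at $g(1)\in(0,2)$. By continuity, it has a
least positive zero $u<2$. For $t\in(\frac u2,1]$, (B) gives
$\varphi(t)\le|t-u|<t$. So $g(t)>0$, and then $g(t)\ge u$ by (A). Now
\eqref{eq:others} gives $ar_{SC}(f)\ge(2u-t)/t$, which tends to $3$ as
$t\downarrow u/2$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:lbanon}
Every deterministic, anonymous and truthful mechanism $f$ has
$ar_{SC}(f)\ge\min\{\alpha,n-\alpha\}$. This minimum is
$\frac{k(m-1)}2+1$ for odd $m$ and $\frac{km}2-1$ for even $m$.
\end{theorem}

\begin{proof}
Two agents at the same position $t$ pay the same. Indeed, by anonymity their
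functions $\varphi$ agree at every $s\ne t$, and by (B) they also agree at $t$.

Put $\alpha$ agents at $0$ and $n-\alpha$ at $1$, so that $SC_{opt}=1$. Since $k$
does not divide $\alpha$, some facility $y$ serves both positions. Hence
\[
SC_f=\alpha|y|+(n-\alpha)|1-y|\ge\min\{\alpha,n-\alpha\}.
\]
Finally, $(n-\alpha)-\alpha$ equals $k-2\ge0$ for odd $m$ and $-2$ for even $m$.
\end{proof}

Together with Theorems~\ref{thm:truthful} and~\ref{thm:ratios}, this shows that
the PMM for odd $m$, and the PIPM for even $m$, has the best SC ratio among
deterministic, anonymous and truthful mechanisms. By Theorem~\ref{thm:lbmc}, both
have the best MC ratio among all deterministic truthful mechanisms.

\section{Conclusion and Future Works}

We have reproved the bounds of \cite{AWZ} for equal capacities and no spare
capacity, using one criterion for truthfulness and one estimate on individual
costs. Without anonymity, these bounds leave the best deterministic SC ratio for
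$k>3$ between $3$ and $\min\{\alpha,n-\alpha\}$, and we do not narrow this gap,
which was pointed out in \cite{AWZ}. Lemma~\ref{lem:criterion} uses only the
triangle inequality, so it may also shorten the analysis of capacitated mechanisms
in other metric spaces.

\end{document}
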